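# A NOTE ON THE EXACT WIDTH CONDITION UNDER WHICH ALL MODAL INTERVALS CONVERGE TO THE MODE

Claude

*Autonomous unpublished manuscript*

Chernoff's estimate of the mode of a density $f$ is the center of any interval of length $2a_n$ that holds a largest number of the $n$ observations. Let $a_n\to0$ be arbitrary. We show that all such centers converge to the mode, for every bounded density with a well-separated mode, if and only if $na_n\ge\exp[-o(\sqrt{\log n})]$. For the class of densities that are unbounded at one point and bounded outside each neighborhood of it, the exact condition has $O$ in place of $o$. Each condition is the same for weak and for strong consistency. If $f$ is bounded and $a_n$ is nonincreasing, the limit points of the centers form, almost surely, an explicit upper level set, apart from points at the critical level. No continuity is assumed, and the results hold in every dimension.

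*Keywords and phrases:* Mode, strong consistency, window width, scan statistic, ties.

**1. Introduction and review.** Chernoff (1964) proposed to estimate the mode $M$ of a density $f$ by sliding an interval of length $2a_n$ along the line and stopping where it covers the most observations. We call such an interval a modal interval; there may be many. This is the uniform-kernel version of the estimates of Parzen (1962) and Nadaraya (1965). We ask how fast $a_n$ may tend to zero if every modal interval is to approach $M$.

Wegman (1971) distinguishes densities with a finite peak (Type I) from densities with one infinite peak (Type II). His Theorem 2.1 gives strong consistency for both types, under a condition on the tails and without continuity, when $a_n$ tends to zero more slowly than $(\log\log n/n)^{1/2}$. The standard condition today is $na_n/\log n\to\infty$. Under it, Romano (1988) proves strong consistency of kernel estimates of a well-separated mode near which $f$ is continuous; see the survey of Chacón (2020). These arguments rest on uniform convergence of the density estimate, which fails for smaller widths.

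Smaller widths have been studied in geometric probability, where the count in a modal interval is called the scan statistic. McDiarmid and Müller (2011) find its almost sure size for bounded $f$. When $na_n/\log n$ stays away from zero, that size depends on the height of the density, and so distinguishes high regions from low ones. When $na_n=o(\log n)$ and $na_n=n^{o(1)}$, the leading term does not involve $f$ at all. Penrose (2002) and Müller (2008) show that in sparse ranges such maxima concentrate on two consecutive integers.

The closest work we know on the location of the maximum is that of Otsuka (2026), who studies vertices of largest degree in a random geometric graph. He takes a smooth peak in dimension at least two, a sequence $k_n\to\infty$ with $k_n=o(\log n)$, and radii tuned so that the expected number of vertices of degree at least $k_n$ has a finite positive limit. He obtains Poisson limits near the mode for the vertices of degrees $k_n$ and $k_n-1$. He also shows that when the largest degree is bounded, the vertices attaining it spread over the support. These are limit laws for particular radii, and they do not give a criterion for consistency.

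In this note we find the criterion. On the line, put

$$c=\limsup_{n\to\infty}\frac{\log^+[1/(na_n)]}{\sqrt{\log n}} .$$

Among densities with a well-separated mode, all modal intervals converge to $M$ for every density of Type I exactly when $c=0$, and for every density of Type II exactly when $c<\infty$. Thus $a_n=1/n$ is admissible, and so is $a_n=1/[n(\log n)^{100}]$. For bounded continuous $f$ and nonincreasing $a_n\to0$, the limit points of the centers include every $x$ with $f(x)>e^{-c^2}\sup f$ and no $x$ with $f(x)<e^{-c^2}\sup f$.

A rough calculation, not used in the proofs, explains the square root. Suppose that $t=2na_n$ is small. Where the density is near $s$, the expected number of clusters of $k$ observations is about $nt^{k-1}s^k/k!$, so the largest count is about $k=\log n/\log(1/t)$. The estimate therefore responds to a high power of $f$, which is the principle behind the estimate of Grenander (1965). Lowering the density from its maximum $H$ to $s$ multiplies the expected number by $(s/H)^k$. Asking for one more observation multiplies it by roughly $t$. If the first factor is much the smaller, the low region falls a whole observation behind. Otherwise it can tie with the peak. The two factors balance when $\log^2(1/t)=\log(H/s)\log n$.

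**2. Strong consistency.** Let $X_1,X_2,\dots$ be independent with distribution $F$ and density $f$ on $\mathbb R^d$, on a complete probability space. Let $N_n(B)$ be the number of $X_1,\dots,X_n$ in $B$. We write $|B|$ for the volume of $B$ and $B^\varepsilon$ for its open $\varepsilon$-neighborhood.

Fix a bounded Borel set $W$ with $|W|>0$ and $|\partial W|=0$, and put $R=\sup_{y\in W}\|y\|$. Chernoff's estimate has $d=1$ and $W=(-1,1)$. Let $\mathcal M_n(a)$ be the nonempty set of all $x$ that maximize $N_n(x+aW)$, and write $\mathcal M_n=\mathcal M_n(a_n)$. Let $H(B)$ be the essential supremum of $f$ on $B$, and let $H=H(\mathbb R^d)\le\infty$.

CONDITION S. The point $M$ satisfies $H(\{x:\|x-M\|>\varepsilon\})<H$ for every $\varepsilon>0$.

A density satisfying Condition S will be said to be of Type I if $H<\infty$ and of Type II if $H=\infty$. These classes contain the densities to which Wegman's proof applies. That proof uses, at each $x\ne M$, one-sided limits $f(x\pm)<H$, and these give $H(K)<H$ for every compact $K$ not containing $M$. His tail condition and Lebesgue's differentiation theorem give $\lim_{r\to\infty}H(\{|x|>r\})\le\max f(\alpha\pm)<H$ for $\alpha\neq M$.

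Put $D_n=\sup\{\|x-M\|:x\in\mathcal M_n\}$ and

$$c=\limsup_{n\to\infty}\frac{\log^+[1/(na_n^d)]}{\sqrt{\log n}}\in[0,\infty]. \tag{2.1}$$

THEOREM 2.1. *Let $a_n$ be any sequence of positive numbers tending to $0$.*

(a) *If $c=0$, then $D_n\to0$ with probability one for every density of Type I. If $c>0$, there is a normal density for which $D_n$ does not tend to $0$ in probability.*

(b) *If $c<\infty$, then $D_n\to0$ with probability one for every density of Type II. If $c=\infty$, there is a spherically symmetric, radially decreasing density of Type II for which $D_n$ does not tend to $0$ in probability.*

*The positive statements also hold for data-dependent $a_n$ that satisfy the hypotheses with probability one. When $d=1$, the negative statements also hold with $D_n$ replaced by $|\inf\mathcal M_n-M|$, the error of the leftmost choice.*

The proof needs three lemmas. Let $Z(\lambda)$ denote a Poisson variable with mean $\lambda$, and put $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$. We use the usual exponential bound: $\exp[-\lambda(u\log u-u+1)]$ bounds $P(Z(\lambda)\ge u\lambda)$ for $u>1$, and bounds $P(Z(\lambda)\le u\lambda)$ for $0<u<1$.

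Given $\delta>0$ and real numbers $m\ge1$, $b>0$, the *block* $(m,b)$ is the set of pairs $(n,a)$ with $m\le n\le(1+\delta)m$ and $b\le a\le(1+\delta)b$. We write

$$t=mb^d|W|,\qquad \mu_k(s)=(m/t)\,p_k(st),\qquad S_n(a,B)=\max_{x\in B}N_n(x+aW).$$

The first lemma uses the packing and covering method customary for scan statistics. Its packing step is essentially Lemma 3.1 of McDiarmid and Müller (2011), which they attribute to Müller. We give a proof because we need bounds that hold throughout a block and allow unbounded $f$.

LEMMA 2.1. (a) *Let $G$ be open and $0<s<H(G)$. There are $\delta,\gamma,b_0>0$, depending only on $W$, $G$, $s$ and the restriction of $f$ to $G$, such that for all $m\ge1$, $b\le b_0$ and integers $k\ge1$,*

$$\begin{aligned}P[S_n(a,G)<k\text{ somewhere in the block}]&\le P(Z(st)<k)^{\gamma m/t}+e^{-\gamma m}\\&\le e^{-\gamma\mu_k(s)}+e^{-\gamma m}.\end{aligned} \tag{2.2}$$

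(b) *Let $A$ be a nonempty Borel set with $H(A^\varepsilon)<s<\infty$ for some $\varepsilon>0$. There are $\delta,\gamma,b_0,C>0$ such that for all $m\ge1$, $b\le b_0$ and integers $k\ge st+1$,*

$$P[S_n(a,A)\ge k\text{ somewhere in the block}]\le Ck\mu_k(s)+e^{-\gamma m}. \tag{2.3}$$

PROOF. For $0<\eta<1$ put $W^+=W^\eta$, and let $W^-$ be the set of points at distance more than $\eta$ from the complement of $W$. Since $|\partial W|=0$, both volumes tend to $|W|$ as $\eta\to0$. In each part we choose $\eta$ and then set $\delta=\eta/(1+R+\sqrt d)$. If $\Pi$ is a Poisson variable with mean $u$, independent of the observations, then the counts $N_\Pi(B)$ are Poisson with means $uF(B)$ and are independent over disjoint sets.

(a) Choose $s'$ with $s<s'<H(G)$, and a compact set $E\subset G\cap\{f>s'\}$ with $|E|>0$. Choose $\eta$ so that $(1-\eta)^2s'|W^-|\ge s|W|$.

Partition space into cubes of side $3Rb$. For a cube $Q$ with center $x_Q$, put $V_Q=x_Q+bW^-\subset Q$. If $y\in W^-$ and $b\le a\le(1+\delta)b$, then $\|(b/a)y-y\|\le\delta R<\eta$, so $(b/a)y\in W$. Hence $V_Q\subset x_Q+aW$ throughout the block.

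Let $r$ be the number of cubes that meet $E$, so that $r\ge|E|/(3Rb)^d$. For small $b$ these cubes lie in $G$. Since $E$ is compact, the part of their union outside $E$ has volume tending to zero with $b$, whereas $r|V_Q|\ge|E||W^-|/(3R)^d$. For small $b$, therefore, at least $r/2$ of them satisfy $|V_Q\setminus E|\le\eta|V_Q|$. For these cubes, $(1-\eta)mF(V_Q)\ge st$.

Give $\Pi$ the mean $(1-\eta)m$. Then $P(\Pi>m)\le e^{-\gamma m}$ for small $\gamma$. When $\Pi\le m$, we have $S_n(a,G)\ge N_\Pi(V_Q)$ for each selected cube, throughout the block. Also $r/2\ge\gamma m/t$ for small $\gamma$, because $m/t=1/(b^d|W|)$. Independence gives the first inequality of (2.2). The second follows from $P(Z(st)<k)\le\exp[-p_k(st)]$.

(b) Choose $\eta$ so that $(1+2\eta)H(A^\varepsilon)|W^+|\le s|W|$. For $z\in\delta\mathbb Z^d$ put $U_z=b(z+W^+)$. If $\|x/b-z\|\le\delta\sqrt d$, then $x+aW\subset U_z$ throughout the block, since $\delta(R+\sqrt d)<\eta$. Keep only those $z$ that arise in this way from some $x\in A$. For small $b$ the corresponding sets $U_z$ lie in $A^\varepsilon$.

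Give $\Pi$ the mean $(1+2\eta)m$, so that $P(\Pi<(1+\delta)m)\le e^{-\gamma m}$ for small $\gamma$. The means $\lambda_z$ of the counts $N_\Pi(U_z)$ are at most $st$. The number of sets $U_z$ containing any one point is bounded independently of $b$, so $\sum_z\lambda_z\le C_1m$.

For $0<\lambda\le st\le k-1$, we compare the tail with a geometric series and use the fact that $p_k(\lambda)/\lambda$ increases on $(0,k-1]$. This gives

$$P(Z(\lambda)\ge k)\le\frac{k}{k-\lambda}\,p_k(\lambda)\le k\,\frac{\lambda}{st}\,p_k(st).$$

Summing over $z$ proves (2.3) with $C=C_1/s$. ∎

The next lemma shows that a low region falls a whole observation behind. It is uniform in the width, in the manner of Einmahl and Mason (2005), and does not require Condition S.

LEMMA 2.2. *Let $0<\kappa<\infty$, and let $A$ be a nonempty Borel set with $H(A^\varepsilon)<e^{-\kappa^2}H$ for some $\varepsilon>0$. There is a $b_0>0$ such that, with probability one, for all large $n$,*

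$$\mathcal M_n(a)\cap A=\emptyset\quad\text{for every }a\le b_0\text{ with }na^d\ge e^{-\kappa\sqrt{\log n}}.$$

PROOF. Choose $g$, $h$ and $\kappa'>\kappa$ so that

$$H(A^\varepsilon)<g<h<H,\qquad \rho=\log(h/g)>\kappa'^2 .$$

Apply Lemma 2.1(a) with $G=\mathbb R^d$ and $s=h$, and Lemma 2.1(b) with $s=g$. Both remain true when $\delta,\gamma,b_0$ are decreased. We may thus use common values, and assume that $\gamma m/t\ge1$ whenever $b\le b_0$.

Call a block *bad* if $\mathcal M_n(a)$ meets $A$ for one of its pairs. This cannot happen at a pair with $S_n(a,A)<k\le S_n(a,\mathbb R^d)$. Hence, for every integer $k\ge gt+1$,

$$P(\text{bad})\le P(Z(ht)<k)^{\gamma m/t}+Ck\mu_k(g)+2e^{-\gamma m}. \tag{2.4}$$

Write $\ell=\log m$. We claim that for some $\beta>0$ and all large $m$,

$$P(\text{bad})\le e^{-\beta\sqrt\ell}\quad\text{whenever } b\le b_0\text{ and }t\ge e^{-\kappa'\sqrt\ell}. \tag{2.5}$$

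All estimates below are for large $m$ and are uniform in $b$.

First take $k=\lceil(g+h)t/2\rceil$. Both $P(Z(ht)<k)$ and $p_k(gt)$ are at most $e^{-\gamma_1t}$, where $\gamma_1>0$ depends only on $g$ and $h$. If $t\ge2\ell/\gamma_1$, then $gt+1\le k\le ht$, and (2.4) is at most $(1+Chm)m^{-2}+2e^{-\gamma m}$. This gives (2.5) for such $t$.

Now suppose that $e^{-\kappa'\sqrt\ell}\le t<2\ell/\gamma_1$. This time let $k$ be the largest integer with $\mu_k(h)\ge\ell$. To see that it exists, note that $\lfloor ht\rfloor$ is a most probable value of $Z(ht)$ and that $P(Z(ht)\le2ht)\ge\frac12$. Therefore

$$\mu_{\lfloor ht\rfloor}(h)\ge\frac{m}{t(4ht+2)}\ge\ell .$$

This also shows that $k+1>ht$. If $k\ge e^2ht$, then $p_k(ht)\le(eht/k)^k\le e^{-k}$, which forces $k\le\log(m/t)\le2\ell$. So $k=O(\ell)$ in every case, and

$$0<\Lambda:=\log\frac{k+1}{ht}\le\log^+(1/t)+O(\log\ell). \tag{2.6}$$

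By the maximality of $k$, and since $ht<k+1$ and $(k+1)!\le(k+1)^{k+1}$,

$$\ell>\mu_{k+1}(h)\ge(m/t)\,e^{-(k+1)(1+\Lambda)}.$$

Hence

$$(k+1)(1+\Lambda)\ge\ell-O(\log\ell). \tag{2.7}$$

From (2.6) and (2.7) we get $k\ge(1-o(1))\sqrt\ell/\kappa'$. As $gt<(g/h)(k+1)$, it follows that $k\ge gt+1$, so (2.4) applies. Its first term is at most $e^{-\gamma\mu_k(h)}\le e^{-\gamma\ell}$. For the second term we use the identity

$$\mu_k(g)=\mu_{k+1}(h)\exp[\Lambda-k\rho+(h-g)t],$$

which yields

$$\log[k\mu_k(g)]\le\Lambda-k\rho+(h-g)t+O(\log\ell). \tag{2.8}$$

If $t\le1$, the right side of (2.8) is at most $(\kappa'-\rho/\kappa'+o(1))\sqrt\ell$, and $\kappa'-\rho/\kappa'<0$.

If $t>1$, then $\Lambda=O(\log\ell)$, so by (2.7) $k$ is at least a constant multiple of $\ell/\log\ell$. Also $(h-g)t\le(1-e^{-\rho})(k+1)$. The right side of (2.8) is then at most $-(\rho-1+e^{-\rho})k+O(\log\ell)$, and $\rho-1+e^{-\rho}>0$. This completes the proof of (2.5).

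Finally, consider the blocks with $m=(1+\delta)^j$ and $b=b_0(1+\delta)^{-i}$, where $j\ge0$ and $i\ge1$. Every pair $(n,a)$ in the statement lies in one of them. For large $n$ that block has

$$t\ge(1+\delta)^{-d-1}|W|e^{-\kappa\sqrt{\log n}}\ge e^{-\kappa'\sqrt\ell}.$$

For each $j$, only $O(j)$ values of $i$ give $t\ge e^{-\kappa'\sqrt\ell}$. Since $\sum_jj\exp[-\beta\sqrt{j\log(1+\delta)}\,]<\infty$, the Borel–Cantelli lemma shows that only finitely many of these blocks are bad. ∎

The third lemma produces ties. From now on put

$$t_n=na_n^d|W|,\qquad \nu_{n,k}=nt_n^{k-1}/k!,$$

so that $\nu_{n,1}=n$ and $t_n\nu_{n,k}=(k+1)\nu_{n,k+1}$. Replacing $na_n^d$ by $t_n$ in (2.1) does not change $c$.

LEMMA 2.3. *Let $G$ be open, $0<g<H(G)$ and $H<h<\infty$. Suppose there are a constant $\alpha>0$, an infinite set $J$ of indices and integers $k=k_n\ge1$ such that, along $J$,*

$$t_n\to0,\qquad g^k\nu_{n,k}\ge\alpha,\qquad h^kt_n\nu_{n,k}\to0. \tag{2.9}$$

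*Then $\liminf_{n\in J}P(\mathcal M_n\cap G\ne\emptyset)\ge1-e^{-\gamma\alpha}$, where $\gamma$ is the constant of Lemma 2.1(a) for $G$ and $s=g$. Moreover, with probability one, $\mathcal M_n$ meets $G$ infinitely often.*

PROOF. Take $m=n$ and $b=a_n$ in Lemma 2.1. Since $\mu_k(g)=e^{-gt_n}g^k\nu_{n,k}$, part (a) gives $P(S_n(a_n,G)\ge k)\ge1-e^{-\gamma\alpha}-o(1)$. Eventually $k+1\ge ht_n+1$, and

$$(k+1)\mu_{k+1}(h)\le h^{k+1}t_n\nu_{n,k}\to0 .$$

So part (b), with $A=\mathbb R^d$, gives $P(S_n(a_n,\mathbb R^d)\le k)\to1$. When both events occur, $\mathcal M_n$ meets $G$. This proves the first assertion.

The event that $\mathcal M_n$ meets $G$ infinitely often thus has positive probability. It is unchanged by finite permutations of the observations, so it has probability one by the zero-one law of Hewitt and Savage (1955). ∎

PROOF OF THEOREM 2.1. *Sufficiency.* Fix $\varepsilon>0$ and let $A=\{x:\|x-M\|\ge2\varepsilon\}$. By Condition S, the hypothesis of Lemma 2.2 holds for some $\kappa>0$ if $f$ is of Type I, and for every positive integer $\kappa$ if $f$ is of Type II. In both cases one of these values exceeds $c$. Eventually $a_n\le b_0$ and $na_n^d\ge e^{-\kappa\sqrt{\log n}}$, and so eventually $D_n\le2\varepsilon$. Let $\varepsilon$ run through a sequence tending to zero. The countably many null sets involved do not depend on the sequence $a_n$, so the widths may depend on the data.

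*Necessity in* (a). Choose $0<\kappa<c$ and an infinite set $J$ on which $t_n\le e^{-\kappa\sqrt{\log n}}$. For $n\in J$ let $k=k_n$ be the largest integer with $\nu_{n,k}\ge1$. Then $nt_n^{k-1}\ge1$, so

$$k\le1+\frac{\log n}{\log(1/t_n)}\le1+\frac{\sqrt{\log n}}{\kappa}. \tag{2.10}$$

Fix $\theta>1$ with $3\log\theta<\kappa^2$. By (2.10), $\theta^{3k}t_n\to0$ along $J$.

If $\liminf_{n\in J}\theta^kt_n\nu_{n,k}=0$, then (2.9) holds along a subset of $J$ with $g=1$ and $h=\theta$. Otherwise $\theta^kt_n\nu_{n,k}\ge\alpha_0>0$ for large $n\in J$. In that case

$$\theta^{2(k+1)}\nu_{n,k+1}\ge\frac{\alpha_0\,\theta^{k+2}}{k+1}\ge\alpha_0\log\theta,\qquad h^{k+1}t_n\nu_{n,k+1}\le h^{k+1}t_n \tag{2.11}$$

for every $h>0$. So (2.9) holds with $k+1$ in place of $k$, with $g=\theta^2$ and $h=\theta^3$.

In either case let $f$ be a centered spherical normal density with $g<f(0)<h$. Let $G$ be an open ball on which $f>g$ and whose closure lies in the half-space where the first coordinate is negative. By Lemma 2.3, $P(\mathcal M_n\cap G\ne\emptyset)$ does not tend to zero. Hence $D_n$ does not tend to zero in probability, and when $d=1$ neither does $\inf\mathcal M_n$.

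*Necessity in* (b). Choose $J$ along which $\log(1/t_n)/\sqrt{\log n}\to\infty$, and define $k$ as before. By the first inequality of (2.10), $h^kt_n\to0$ for every $h>0$. Pass to a subset of $J$ along which $(t_n\nu_{n,k})^{1/k}$ has a limit in $[0,\infty]$.

If the limit is zero, (2.9) holds with $g=1$ and every $h$. If it is positive, then for some $\theta>1$ we have $\theta^kt_n\nu_{n,k}\ge1$ eventually, and (2.11) gives (2.9) for $k+1$, with $g=\theta^2$ and every $h$. Thus a single choice of $J$, $k_n$, $\alpha$ and $g$ satisfies (2.9) for all $h$.

Let $f_0$ be one half of a centered spherical normal density, with $f_0(0)>g$. Choose a ball $G$ as above on which $f_0>g$, and let $r_0>0$ be its distance from the origin. The constant $\gamma$ in Lemma 2.3 depends on the density only through its restriction to $G$. So there is a $\tau>0$ such that

$$\liminf_{n\in J}P(\mathcal M_n\cap G\ne\emptyset)>2\tau \tag{2.12}$$

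for every bounded density that equals $f_0$ on $G$.

We now build an infinite peak in stages. Put $w_1=\frac12$ and $n_0=0$. At stage $j$, let $u_j$ be the uniform density on a ball about the origin, of radius less than $r_0/j$ and so small that $w_ju_j(0)\ge j$. The function

$$f_j=f_0+\sum_{i<j}(w_i-w_{i+1})u_i+w_ju_j$$

is a bounded density equal to $f_0$ on $G$. By (2.12), choose $n_j>n_{j-1}$ such that $P(\mathcal M_{n_j}\cap G\ne\emptyset)>2\tau$ under $f_j$. Then put $w_{j+1}=\min(w_j/2,\ \tau/n_j)$. Finally, let

$$f=f_0+\sum_{i\ge1}(w_i-w_{i+1})u_i .$$

This is a spherically symmetric, radially decreasing density. It is bounded outside each neighborhood of the origin and is at least $j/2$ on the $j$th ball. So it is of Type II with $M=0$.

The densities $f$ and $f_j$ have a common component of mass $1-w_{j+1}$. Samples of size $n_j$ from them can therefore be coupled to agree except with probability at most $n_jw_{j+1}\le\tau$. Under $f$ we obtain $P(\mathcal M_{n_j}\cap G\ne\emptyset)>\tau$ for all $j$, and we conclude as in (a). ∎

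We turn to the behavior of the estimate when the widths are too small. Put

$$\bar f(x)=\lim_{\varepsilon\downarrow0}H(\{y:\|y-x\|<\varepsilon\}),$$

which equals $f(x)$ at points of continuity. Let $\mathcal L$ be the closed set of points each of whose neighborhoods meets $\mathcal M_n$ infinitely often. We read $e^{-\infty}$ as $0$.

THEOREM 2.2. *Let $f$ be any bounded density, and let $a_n$ be a nonincreasing sequence of positive numbers tending to $0$. With probability one,*

$$\{x:\bar f(x)>e^{-c^2}H\}\subset\mathcal L\subset\{x:\bar f(x)\ge e^{-c^2}H\}.$$

PROOF. Suppose that $\bar f(x)<e^{-c^2}H$. Then $x$ lies in an open ball $A$ with rational center and radius such that $H(A^\varepsilon)<e^{-\kappa^2}H$ for some $\varepsilon>0$ and $\kappa>c$. Lemma 2.2, applied to these countably many balls, gives the second inclusion.

For the first inclusion, again by the use of rational balls, it suffices to prove the following for each open set $G$:

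$$\text{if }H(G)>e^{-c^2}H,\text{ then with probability one }\mathcal M_n\text{ meets }G\text{ infinitely often.} \tag{2.13}$$

For such a set, choose $0<g<H(G)$, $h>H$ and $0<\kappa<c$ with $\rho=\log(h/g)<\kappa^2$. By Lemma 2.3 we need only verify (2.9). There are two cases.

(i) Suppose that $\nu_{n,j}\to0$ as $n\to\infty$ for some fixed $j$. Let $k+1\ge2$ be the least such $j$. Then $t_n\to0$ and $t_n\nu_{n,k}=(k+1)\nu_{n,k+1}\to0$, while $\nu_{n,k}$ stays away from zero along an infinite set. This gives (2.9).

(ii) Suppose that there is no such $j$. Since $nt_n^{k-1}=n^{1/k}(nt_n^k)^{(k-1)/k}$, the sequence $\nu_{n,k}$ is then unbounded in $n$ for each fixed $k$. There are arbitrarily large $q$ with $t_q\le e^{-\kappa\sqrt{\log q}}$. For such a $q$ put

$$k=\lceil\sqrt{\log q}/\kappa\rceil+1 .$$

Then $qt_q^{k-1}\le1$, so $g^k\nu_{q,k}\le g^k/k!<1$ if $q$ is large. Let $n$ be the first index after $q$ with $g^k\nu_{n,k}\ge1$. Because $a_n\le a_{n-1}$, we have $\nu_{n,k}/\nu_{n-1,k}\le(1+1/q)^k\le2$ for large $q$. Therefore

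$$1\le g^k\nu_{n,k}\le2 .$$

The upper bound says that $t_n^{k-1}\le2k!\,g^{-k}/n$. Since $\log n\ge\log q\ge\kappa^2(k-2)^2$, it follows that $\log t_n\le-\kappa^2k+O(\log k)$. As $q\to\infty$ we have $k\to\infty$, and so

$$t_n\to0,\qquad h^kt_n\nu_{n,k}\le2e^{\rho k}t_n\to0 .$$

Taking each new $q$ beyond the preceding $n$ gives an infinite set along which (2.9) holds. ∎

For example, take the standard normal density on the line and $a_n=n^{-1}e^{-c\sqrt{\log n}}$ with $0<c<\infty$. With probability one, the limit points of the centers of the modal intervals fill exactly the interval $[-\sqrt2\,c,\sqrt2\,c]$.

Our last theorem shows that, for monotone widths, the condition $c=0$ is necessary at each single density of Type I. It also shows that Condition S cannot be weakened for bounded densities.

THEOREM 2.3. *Let $f$ be a bounded density and let $M\in\mathbb R^d$.*

(a) *If Condition S holds and $a_n\to0$ is nonincreasing, then $P(D_n\to0)$ is one when $c=0$ and zero when $c>0$.*

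(b) *Condition S holds if and only if $D_n\to0$ with probability one for every sequence $a_n\to0$ with $c=0$.*

PROOF. Put $G_\varepsilon=\{x:\|x-M\|>\varepsilon\}$, so that $H(G_\varepsilon)\uparrow H$ as $\varepsilon\downarrow0$. If $c>0$, then (2.13) applies to some $G_\varepsilon$, and with probability one $D_n>\varepsilon$ infinitely often. Together with Theorem 2.1, this proves (a) and one direction of (b).

If Condition S fails, then $H(G_\varepsilon)=H$ for some $\varepsilon>0$. For each $j\ge1$, define a decreasing sequence by $n(a_n^{(j)})^d=\exp(-\sqrt{\log n}/j)$. By (2.13), with probability one $\mathcal M_n(a_n^{(j)})$ meets $G_\varepsilon$ infinitely often. We can therefore choose $0=n_0<n_1<\cdots$ so that, with probability at least $1-2^{-j}$, this happens for some $n$ with $n_{j-1}<n\le n_j$. Put $a_n=a_n^{(j)}$ in that range. Then $a_n\to0$ and $c=0$, but by the Borel–Cantelli lemma $D_n>\varepsilon$ infinitely often with probability one. ∎

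The estimate thus remains consistent well after the associated density estimate has ceased to be so. If $f$ is of Type I, $c=0$ and $na_n^d\to0$, the window placed at $M$ itself is empty with probability tending to one, and yet every fullest window converges to $M$.

Finally, the negative results arise from ties. They concern the whole set of maximizers and, in Theorem 2.1, also the leftmost one. We make no claim that a rule designed to choose well among tied windows must fail at the same widths.

## REFERENCES

CHACÓN, J. E. (2020). The modal age of statistics. *Internat. Statist. Rev.* **88** 122–141.

CHERNOFF, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16** 31–41.

EINMAHL, U. and MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

GRENANDER, U. (1965). Some direct estimates of the mode. *Ann. Math. Statist.* **36** 131–138.

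HEWITT, E. and SAVAGE, L. J. (1955). Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.* **80** 470–501.

MCDIARMID, C. and MÜLLER, T. (2011). On the chromatic number of random geometric graphs. *Combinatorica* **31** 423–488. arXiv:1101.6065.

MÜLLER, T. (2008). Two-point concentration in random geometric graphs. *Combinatorica* **28** 529–545.

NADARAYA, É. A. (1965). On non-parametric estimates of density functions and regression curves. *Theor. Probability Appl.* **10** 186–190.

OTSUKA, J. (2026). Limit distributions of the threshold radius for the maximum degree and the associated point configurations in random geometric graphs. arXiv:2604.24624.

PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

PENROSE, M. D. (2002). Focusing of the scan statistic and geometric clique number. *Adv. Appl. Probab.* **34** 739–753.

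ROMANO, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629–647.

WEGMAN, E. J. (1971). A note on the estimation of the mode. *Ann. Math. Statist.* **42** 1909–1915.
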